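# A SQUARE LAW FOR WORST-CASE BINDING SITE IDENTIFICATION, OPTIMAL UNDER ALMOST-ETH

Claude

*Autonomous unpublished manuscript*

Given $t$ DNA sequences of total length $n$, a standard form of the binding-site problem asks for one fragment of length $k$ from each sequence so that the information content of their alignment, relative to a uniform background, is as large as possible. Let $I^*$ be the optimum per position. We show that collecting the fragments nearest to $r\le t$ seeds finds information content $\Omega(\min\{I^*,r(I^*)^2\})$, and gives approximation ratio $O(\sqrt{t/r})$, in time $n^{O(r)}$. Our main result is that these worst-case bounds are essentially optimal under Almost-ETH, the hypothesis that 3SAT on $N$ variables cannot be solved in time $2^{N^{1-\gamma}}$ for any $\gamma>0$. Under this hypothesis, for all $0\le\beta<1$ and $\varepsilon>0$, no algorithm achieves ratio $t^{(1-\beta)/2-\varepsilon}$ in time $n^{O(t^\beta)}$, even when $k$ is polylogarithmic in $n$. The best exponent for a polynomial-time ratio is then exactly $1/2$. The problem was previously known to be APX-hard.

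## 1 Introduction

Genes controlled by one transcription factor carry similar, but not identical, sites in their upstream regions. A common way to look for these sites is to take one fragment from each region and score the resulting gapless alignment by its *information content* [1,2]. Gibbs samplers [3] and MEME [4] use closely related scores. These methods are heuristics, and may miss an alignment much better than the one they report.

Olman, Xu and Xu [5] proposed to start from pairwise distances. They locate clusters of fragments in a minimum spanning tree and then refine the distance using the information content of a cluster. Their goal was a combinatorial method that does not overlook weak sites. Weak sites are a known difficulty for distance-based methods, because two of them resemble each other much less than either resembles their consensus [6]. This raises two questions. How much information content can be guaranteed by gathering nearby fragments? Can any efficient method guarantee more?

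Akutsu, Arimura and Shimozono [7] proved that maximizing information content is APX-hard, and we know of no stronger inapproximability result for it. More is known for the *consensus cost*, the mean Hamming distance to a best consensus word. Li, Ma and Wang [8] approximate it within $1+\varepsilon$ in time $n^{\tilde O(1/\varepsilon^2)}$. Boucher, Lo and Lokshtanov [9] exclude time $f(\varepsilon)n^{O(1)}$ unless FPT = W[1]. A small relative error in this cost can, however, erase the whole signal of a weak site.

We answer both questions in the worst case. Throughout, the alphabet has four letters, the background is uniform, each sequence contributes exactly one fragment, and $k$ is part of the input.

1. A procedure that uses only pairwise distances finds information content at least $\min\{I^*,r(I^*)^2\}/24$, and has ratio at most $12\sqrt{t/r}$, in time $n^{O(r)}$ for $1\le r\le t$ (Theorem 2).
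2. Under Almost-ETH, this trade-off is optimal up to a factor $t^\varepsilon$ at every $r=t^\beta$ with $0\le\beta<1$ (Theorem 5 and its corollary). In particular, no polynomial-time algorithm distinguishes $I^*\ge t^{-1/2}$ from $I^*\le t^{-1+\varepsilon}$. An alignment of random words already scores about $1/t$.
3. Under Almost-ETH, the consensus cost has no approximation scheme with running time $n^{O(1/\varepsilon^{2-\delta})}$ for any $\delta>0$ (Theorem 6).
4. Assuming only P ≠ NP, information content has no constant-factor approximation in polynomial time (Theorem 7).

Almost-ETH is due to Manurangsi [10], who proposes it after reporting that ETH and Gap-ETH have been refuted. We use neither of those stronger hypotheses.

The lower bound is the main contribution. The algorithm combines the sampled seeds of [8] with an argument like the one behind the square-root approximation for sparse principal components [11]. For that problem, a similar quadratic gap is known under the average-case planted clique assumption [12].

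Our reduction follows Dinur and Manurangsi [13] in comparing assignments to large overlapping parts of a formula. It follows Manurangsi [14] in testing several parts on their common intersection. The tests in the main theorem of [14] involve a constant number of parts and give a constant gap. Ours involve about $\sqrt{t/r}$ parts and need nearly optimal soundness. To achieve this we use linear subspaces and routing, tools that appear in [15] and [16].

## 2 Information Content *versus* Pairwise Distances

Each input sequence has length at least $k$, and a *fragment* is a substring of length $k$. For words $x,y$ of equal length, $\rho(x,y)$ is the fraction of positions where they differ.

**Definition 1:** An *alignment* consists of one fragment $x_s$ from each sequence $s$. If $p_i(b)$ is the frequency of letter $b$ in column $i$, its information content and consensus cost are
$$I=\frac1k\sum_{i=1}^k\sum_b p_i(b)\ln\bigl(4p_i(b)\bigr),\qquad H=\min_w\frac1t\sum_s\rho(x_s,w),$$
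where $w$ ranges over all words of length $k$. We write $I^*$ for the largest $I$ and $H^*$ for the smallest $H$. □

Represent the four letters by unit vectors forming a regular tetrahedron in $\mathbb R^3$. They sum to zero, and distinct letters have inner product $-1/3$. Represent a word by the concatenation of its letter vectors, scaled to unit length. Then
$$\langle x,y\rangle=1-\tfrac43\rho(x,y).$$
The *profile* of an alignment is $\bar x=\frac1t\sum_s x_s$. Put $\Phi=\|\bar x\|^2$, and let $\Phi^*$ be its maximum. The quantity $\Phi$ depends only on pairwise distances.

**Theorem 1:** Every alignment satisfies
$$\tfrac34\Phi\le I\le3\Phi,\qquad H=\tfrac34\Bigl(1-\max_w\langle w,\bar x\rangle\Bigr)\ge\tfrac34\bigl(1-\sqrt\Phi\bigr).$$

**Proof:** In a column with frequencies $p$, let $d=p-(\frac14,\frac14,\frac14,\frac14)$. The mean letter vector has squared length $\frac43\|d\|_2^2$. Since $\ln z\le z-1$, the information in the column is at most $4\|d\|_2^2$. By Pinsker's inequality it is at least $\frac12\|d\|_1^2$, which is at least $\|d\|_2^2$ because the entries of $d$ sum to zero. Averaging over columns proves the first claim. The second follows from the formula for $\langle x,y\rangle$ and Cauchy–Schwarz. □

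The following procedure forms a tentative profile from $r$ seed fragments and collects the best match in each sequence. A second, recentered profile and one extra alignment handle inputs whose optimum is very small.

**Procedure SeedAndCollect($r$)**

1. In each sequence $s$, find fragments $u_s,u'_s$ at maximum distance.
2. Start with the vector $\sum_s(u_s+u'_s)/2$. **FOR** $s=1,\dots,t$ **DO** add whichever of $\pm(u_s-u'_s)/2$ has nonnegative inner product with the current vector. The signs select $u_s$ or $u'_s$ in each sequence. Record this alignment.
3. **FOR** each tuple of fragments $z_1,\dots,z_r$, where $z_i$ comes from sequence $s_i$, and **FOR** each of
$$y=\frac1r\sum_i z_i,\qquad y=\frac1t\sum_su_s+\frac1r\sum_i(z_i-u_{s_i})$$
**DO** select in every sequence a fragment $x$ maximizing $\langle x,y\rangle$. Record this alignment.
4. Output a recorded alignment with largest $\Phi$.

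Every comparison can be made from the table of pairwise distances. For $r=1$, the first choice of $y$ simply collects the nearest neighbors of one fragment.

**Theorem 2:** For $1\le r\le t$, the procedure runs in time $n^{O(r)}$ and its output satisfies
$$I\ge\frac1{24}\min\{I^*,r(I^*)^2\}\qquad\text{and}\qquad I\ge\frac{I^*}{12\sqrt{t/r}}.$$

**Proof:** There are at most $n^r$ tuples, which gives the running time. Let $\Phi$ be the score of the output. Let $(x_s^*)$ attain $\Phi^*$, with profile $y^*$.

Take either $o_s=0$ for all $s$, or $o_s=u_s$ for all $s$. Draw $s_1,\dots,s_r$ independently and uniformly, and put
$$y=\frac1t\sum_so_s+\frac1r\sum_i(x^*_{s_i}-o_{s_i}),\qquad V=\frac1t\sum_s\|x_s^*-o_s\|^2.$$
Then $\mathbb Ey=y^*$ and $\mathbb E\|y\|^2\le\Phi^*+V/r$. Step 3 examines every possible $y$ and finds a profile $\bar x$ with $\langle\bar x,y\rangle\ge\langle y^*,y\rangle$. Hence $\sqrt\Phi\,\|y\|\ge\langle y^*,y\rangle$. Taking expectations and squaring gives
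$$\Phi\cdot(\Phi^*+V/r)\ge(\Phi^*)^2.\tag{1}$$

For $o_s=0$ we have $V=1$, so $\Phi\ge\frac12\min\{\Phi^*,r(\Phi^*)^2\}$.

Each addition in Step 2 raises the squared norm by at least $\|u_s-u'_s\|^2/4$. For $o_s=u_s$ we therefore have
$$V\le\frac1t\sum_s\|u_s-u'_s\|^2\le4t\Phi.$$
Substituting in (1) gives $\Phi^*\le(1+2\sqrt{t/r})\Phi\le3\sqrt{t/r}\,\Phi$. Theorem 1 converts both estimates to the stated ones. □

## 3 Alignments *versus* Key Systems

For the lower bounds we first translate a more flexible selection problem into DNA sequences. The translation must control every fragment, including those that start at unintended positions.

**Definition 2:** A *key system* of length $L$ consists of $t$ nonempty sets of *labels*, each of size at most $2^L$, and a finite set $\Omega$ of *tests*. Each test assigns to each label a *key* in $\{0,1\}^L$. Let $c(\sigma,\sigma')$ be the fraction of tests that give labels $\sigma,\sigma'$ the same key. A *selection* takes one label $\sigma_s$ from each set. The *value* of the system is
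$$v=\max_{(\sigma_s)}\frac1{t^2}\sum_{s,s'}c(\sigma_s,\sigma_{s'}).\qquad\square$$

The diagonal terms show that $v\ge1/t$.

**Theorem 3:** From a key system one can deterministically construct $t$ DNA sequences, each of length $2^Lk$, with $k\le(tL|\Omega|)^{O(1)}$. The construction takes time polynomial in $2^L$, $t$ and $|\Omega|$, and has the following properties.

(a) $v\le\Phi^*\le7v$.

(b) If some selection receives at most $B$ distinct keys in every test, then $v\ge1/B$ and $H^*\le\frac34\bigl(1-\frac1{5\sqrt B}\bigr)$.

**Proof:** *Base words.* We use polynomial fingerprints, as in [17]. Identify the letters with $\mathbb F_4$, and write Tr for the trace from an extension field to $\mathbb F_4$. Let $\mathbb K$ be the smallest extension with at least $Lt$ elements. Read a key as a polynomial of degree less than $L$ with coefficients 0 and 1.

The *base word* of a label has $k_0=|\Omega||\mathbb K|^5$ positions, indexed by $(\omega,z,y_0,\dots,y_3)\in\Omega\times\mathbb K^5$. If $f$ is the label's key under $\omega$, the letter at this position is
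$$\mathrm{Tr}\bigl(y_0+y_1f(z)+y_2f(z)^2+y_3f(z)^3\bigr).$$
Fix $\omega,z$ and let the $y_i$ be uniform. Equal values of $f(z)$ give equal letters, and distinct values give four-wise independent uniform letters. The inner product of two base words is therefore the probability that their values $f(z)$ coincide. This lies between $c(\sigma,\sigma')$ and $c(\sigma,\sigma')+1/t$.

*Codewords.* Let $k$ be the least number of the form $4^e-1$ that is at least $C_0(tk_0)^3$, where $C_0$ is a large absolute constant. Let $g$ generate the multiplicative group of $\mathbb F_{4^e}$. We use the standard distribution bound for maximal-period linear recurring sequences [18, Chapter 8]. For $\lambda\ne0$, any letter $b$, and any interval $J$ of at most $k$ integers,
$$\#\{i\in J:\mathrm{Tr}(\lambda g^i)=b\}=|J|/4+O(\sqrt k\log k).\tag{2}$$

To form the *codeword* $w(\sigma)$, repeat each letter of the base word $\lfloor k/k_0\rfloor$ times, pad with zeros to length $k$, and add $\mathrm{Tr}(g^i)$ at position $i=0,\dots,k-1$. The last step preserves distances, and the padding occupies less than a $1/t$ fraction of the positions. Thus
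$$c(\sigma,\sigma')\le\langle w(\sigma),w(\sigma')\rangle\le c(\sigma,\sigma')+2/t.\tag{3}$$
Sequence $s$ is the concatenation of the codewords of its labels, with repetitions to make exactly $2^L$ codewords. By (3), $\Phi^*\ge v$.

*Arbitrary fragments.* Fix an alignment $(x_s)$. The *offset* of a fragment is its starting position modulo $k$. A fragment of offset $o$ has letters $b_i+\mathrm{Tr}(g^{o+i})$, where $b_i$ is piecewise constant with at most $k_0+2$ pieces.

If two fragments have offsets $o\ne o'$, apply (2) with $\lambda=g^o-g^{o'}$ on each of their $O(k_0)$ common pieces. Their inner product is $O(k_0\log k/\sqrt k)$, which is at most $1/t$ for large $C_0$.

Each $x_s$ is a suffix of some $w(\sigma_s)$ followed by a possibly empty prefix of some $w(\sigma'_s)$. For the group $G$ of sequences whose fragments have a given offset, the cut occurs at the same place. Hence
$$\Bigl\|\sum_{s\in G}x_s\Bigr\|^2\le\Bigl\|\sum_{s\in G}w(\sigma_s)\Bigr\|^2+\Bigl\|\sum_{s\in G}w(\sigma'_s)\Bigr\|^2.$$
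Codewords have nonnegative inner products, so by (3) the right sides sum over all groups to at most $2t^2(v+2/t)$. Adding the terms between groups gives $\Phi\le2v+5/t\le7v$. This proves (a).

*Consensus.* In (b), Cauchy–Schwarz gives $v\ge1/B$. Align the codewords of the given selection and fix $\omega,z$. The values $f(z)$ split the sequences into at most $B$ classes. Let $\kappa\ge1/B$ be the sum of the squares of their relative sizes, and let $X$ be the length of the mean letter vector in a random column with these $\omega,z$.

Independent uniform letter vectors have mean squared inner product $1/3$. Four-wise independence therefore gives $\mathbb EX^2=\kappa$ and $\mathbb EX^4\le\frac53\kappa^2$. By Hölder's inequality,
$$\mathbb EX\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\frac1{\sqrt{2B}}.$$
The tetrahedron has inradius $1/3$, so some letter has inner product at least $X/3$ with the column mean. Padding columns are unanimous. Hence $\max_w\langle w,\bar x\rangle\ge1/(5\sqrt B)$, and Theorem 1 completes the proof. □

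## 4 Key Systems *versus* Satisfiability

**Definition 3:** *Almost-ETH* [10] states that, for every $\gamma>0$, no deterministic algorithm decides 3SAT on $N$ variables in time $O(2^{N^{1-\gamma}})$. □

The hypothesis implies the same statement with $N$ denoting the number of clauses [10, Lemma 4]. We also use Dinur's PCP theorem [19], in the form stated in [10, Theorem 6]. There are constants $\varepsilon_0,\Delta>0$ and a polynomial-time reduction taking a 3SAT formula with $N$ clauses to one with $M\le N(\log N)^{O(1)}$ clauses, in which each variable occurs in at most $\Delta$ clauses. In the *yes case*, when the input is satisfiable, the output is satisfiable. In the *no case*, every assignment violates at least $\varepsilon_0M$ clauses.

Fix integers $1\le a\le j\le h$, and put $m=3h+1$. Constants in this section may depend on these integers. Given a formula from the PCP theorem with $M$ large, let $q$ be the largest prime with $q^{2am}\le M$. Then $q=\Theta(M^{1/(2am)})$. Set
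$$t=q^h,\qquad r=q^a,\qquad\alpha=q^{-j},\qquad K=q^{am}.$$

An *address* is one of the $K$ matrices in $\mathbb F_q^{a\times m}$. An *$i$-link* is an ordered pair of addresses, possibly equal, that agree outside row $i$. We first store the formula so that all checks take place along links. The routing uses intermediate destinations, following Valiant [20].

**Lemma 1:** In polynomial time one can specify a nonempty set of *states* for each address, each state having $O(M/K)$ bits, and a constraint on the two states of each link, with the following properties. In the yes case, some choice of states satisfies all constraints. In the no case, every choice of states violates at least a $\delta$ fraction of the $i$-links for some $i$, where $0<\delta\le1$ is a constant.

**Proof:** Distribute the variables evenly among the addresses, and likewise the clauses. For every clause and every variable in it, create a *wire* from the variable's address to the clause's address. Each address is the source or destination of $O(M/K)$ wires.

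Color the wires greedily with $O(M/K)$ colors so that wires sharing a source or a destination get different colors. Distribute the colors evenly among the addresses, and call the address of a wire's color its *midpoint*. Since $M\ge K^2$, each source–midpoint pair and each midpoint–destination pair belongs to $O(M/K^2)$ wires.

Route each wire from its source to its midpoint, and then to its destination, by replacing rows one at a time in order. This takes $2a$ steps. At a given stage, the current address fixes $a$ of the $2a$ rows of the relevant pair, and the current link fixes $a+1$ of them. So at each stage an address carries $O(M/K)$ wires and a link carries $O(M/(Kq^m))$ wires.

Place one bit at each of the $2a+1$ stops of each wire. A state of an address assigns all the bits placed there, subject to two rules. The first bits of wires from the same variable must agree, and the last bits of the wires into a clause must satisfy it. A link requires that the two consecutive bits of every wire step along it agree.

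The yes case is immediate. In the no case, the first bits define an assignment that violates at least $\varepsilon_0M$ clauses. Each such clause has a wire whose first and last bits differ. At some step, therefore, at least $\varepsilon_0M/(2a)$ wires change their bit. By the bound on the load of a link, they occupy a constant fraction of the $Kq^m$ links for the row replaced at that step. □

We now build a key system.

**Labels.** Index the $t$ label sets by $s\in\mathbb F_{q^h}$. Using a basis over $\mathbb F_q$, regard $\psi(s)=(1,s,s^2,s^3)$ as a column vector in $\mathbb F_q^m$ with first coordinate 1. Say that $s$ *holds* the addresses in
$$V_s=\{Z:Z\psi(s)=0\}.$$
By the Vandermonde determinant, any set of at most four vectors $\psi(s)$ is linearly independent. For a uniform address $Z$, the events $Z\in V_s$ are thus four-wise independent, each with probability $1/r$.

A label for $s$ assigns a state to each address in $V_s$ and satisfies all links inside $V_s$. It has $O(M/r)$ bits. If some $s$ has no label, the formula is unsatisfiable and we stop.

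**Tests.** A test is a matrix $W\in\mathbb F_q^{j\times m}$. It gives $s$ the *tag* $W\psi(s)$. Let $W_s$ be obtained by subtracting this tag from the first column of $W$. Then $W_s\psi(s)=0$, so $s$ holds $AW_s$ for every $A\in\mathbb F_q^{a\times j}$.

The key of a label $\sigma$ for $s$ consists of the tag, followed by the states $\sigma(AW_s)$ for all $A$ of rank $a$ in a fixed order. There are at most $q^{aj}\le K/r$ such matrices. After padding, this is a key system of length $L=\Theta(M/r)$.

Fix any selection $(\sigma_s)$. For $s\ne s'$, let $\eta(s,s')$ be the fraction of addresses in $V_s\cap V_{s'}$ at which $\sigma_s$ and $\sigma_{s'}$ differ. The next lemma is the source of the square law. Consistent labels share a key with probability $\alpha$, while substantially inconsistent labels do so with probability of order at most $r\alpha^2$.

**Lemma 2:** For $s\ne s'$ we have $c(\sigma_s,\sigma_{s'})\le\alpha$. If $\eta(s,s')>0$, then also
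$$c(\sigma_s,\sigma_{s'})\le\frac{r\alpha^2}{\eta(s,s')}.$$

**Proof:** The two tags agree with probability $\alpha$. Condition on this event. Then $W_s=W_{s'}$, and this matrix is uniform among those annihilating both $\psi(s)$ and $\psi(s')$, because $W\mapsto W_s$ is a linear projection onto that space.

Identify the rows annihilating both vectors with $\mathbb F_q^{m-2}$. Then $W_s$ becomes a uniform matrix $U\in\mathbb F_q^{j\times(m-2)}$, and $V_s\cap V_{s'}$ becomes $\mathbb F_q^{a\times(m-2)}$. Let $f$ be the indicator of the addresses where the labels differ, so that $\mathbb Ef=\eta=\eta(s,s')$. Put $F(U)=\mathbb E_Af(AU)$, with $A$ uniform of rank $a$. Then $\mathbb EF=\eta$, and the keys agree only if $F(U)=0$.

Expand $f$ in the characters $\chi_B(Z)=\exp(2\pi\mathrm i\,\mathrm{tr}(B^TZ)/q)$. We have $\chi_B(AU)=\chi_{A^TB}(U)$. Since $A^T$ is injective, $A^TB$ has the same row space $R$ as $B$. By invariance under $GL_j(\mathbb F_q)$, it is uniform among the matrices with $j$ rows and row space $R$. The number of these is
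$$N_j(R)=\prod_{i=0}^{\dim R-1}(q^j-q^i).$$
Parseval's identity and Cauchy–Schwarz give
$$\mathrm{Var}\,F=\sum_{R}\frac1{N_j(R)}\Bigl|\sum_{\mathrm{row}(B)=R}\hat f(B)\Bigr|^2\le\sum_{R}\frac{N_a(R)}{N_j(R)}\sum_{\mathrm{row}(B)=R}|\hat f(B)|^2,$$
where $1\le\dim R\le a$. Each ratio is at most $q^{a-j}=r\alpha$. Thus $\mathrm{Var}\,F\le r\alpha\eta$, and Chebyshev's inequality gives $\Pr[F=0]\le r\alpha/\eta$. □

It remains to show that few pairs are nearly consistent in the no case. Put $\theta=\delta/(16q)$. All sums over pairs below are over ordered pairs.

**Lemma 3:** In the no case, every set $S$ of indices satisfies
$$\sum_{s\ne s'\in S}\eta(s,s')\ge\theta|S|^2-2r|S|.$$

**Proof:** We may assume $\nu=|S|/r\ge2/\theta=32q/\delta$, since otherwise the right side is not positive.

Let $n(Z)$ be the number of indices in $S$ holding $Z$. Give $Z$ a most frequent state among these holders, or any state if there are none. Let $b(Z)$ count the holders that differ from this state, and let $d(Z)$ count the pairs of holders that differ from each other. Every holder differs from at least $b(Z)$ others, so $d(Z)\ge n(Z)b(Z)$.

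By Lemma 1 there is an $i$ such that the chosen states violate a uniform $i$-link $(Z,Z')$ with probability at least $\delta$. Let $n(Z,Z')$ count the indices in $S$ holding both addresses. Their labels all satisfy the link. A violation therefore implies $b(Z)+b(Z')\ge n(Z,Z')$.

The link consists of $a+1$ independent uniform rows. Hence $n(Z)$, $n(Z')$ and $n(Z,Z')$ are sums of pairwise independent indicators, with means $\nu$, $\nu$ and $\nu/q$. Each falls below half its mean with probability at most $4q/\nu\le\delta/8$. With probability at least $\delta/2$, the link is violated and none of these three events occurs. In that case $d(Z)+d(Z')\ge\nu^2/(4q)$.

Both addresses are uniform, so $\mathbb Ed(Z)\ge\theta\nu^2$. The lemma follows because $\mathbb Ed(Z)=r^{-2}\sum_{s\ne s'\in S}\eta(s,s')$. □

The next step studies a consistency graph, as in [13], but allows its edges to be only approximately consistent.

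**Lemma 4:** In the no case, at most $(7/\theta)\,t\sqrt{rt}$ pairs $s\ne s'$ have $\eta(s,s')\le\theta/4$.

**Proof:** Join such pairs by an edge. Let $\Gamma(w)$ be the neighborhood of $w$, let $d_w=|\Gamma(w)|$, and let $P=\sum_wd_w^2$. For distinct $s,s',w$ and a uniform address $Z$, define
$$\tau(s,s';w)=r^3\Pr\bigl[Z\in V_s\cap V_{s'}\cap V_w\text{ and }\sigma_s(Z)\ne\sigma_{s'}(Z)\bigr].$$
If two of three states differ, one of them differs from the third. Therefore
$$\tau(s,s';w)\le\tau(s,w;s')+\tau(s',w;s).\tag{4}$$

Let $S$ be a set of indices containing neither $s$ nor $s'$. Given $Z\in V_s\cap V_{s'}$, the number of holders of $Z$ in $S$ has mean $|S|/r$ and variance at most $|S|/r$, by four-wise independence. Cauchy–Schwarz gives
$$\Bigl|\sum_{w\in S}\tau(s,s';w)-|S|\,\eta(s,s')\Bigr|\le\sqrt{r|S|}.\tag{5}$$

We estimate $T=\sum_w\sum_{s\ne s'\in\Gamma(w)}\tau(s,s';w)$ in two ways. First apply (4), and then apply (5) to each edge $(s,w)$ with $S=\Gamma(w)\setminus\{s\}$. Since $\sum_wd_w^{3/2}\le(P\sum_wd_w)^{1/2}\le t\sqrt P$,
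$$T\le2\sum_wd_w\Bigl(\frac\theta4d_w+\sqrt{rd_w}\Bigr)\le\frac\theta2P+2t\sqrt{rP}.$$

Next apply (5) to each pair $(s,s')$ with $S=\Gamma(s)\cap\Gamma(s')$. The sizes of these sets sum to at most $P$, so the errors sum to at most $t\sqrt{rP}$. By Lemma 3,
$$T\ge\sum_w\sum_{s\ne s'\in\Gamma(w)}\eta(s,s')-t\sqrt{rP}\ge\theta P-2rt^2-t\sqrt{rP}.$$

With $x=\sqrt{P/r}\,/\,t$, the two estimates give $\theta x^2/2\le3x+2$. Hence $x\le7/\theta$. Finally, $\sum_wd_w\le\sqrt{tP}=xt\sqrt{rt}$. □

**Theorem 4:** Assume Almost-ETH and fix integers $1\le a\le j\le h$. There is a constant $C$ with the following property. Given a prime $q$, a set of $t=q^h$ DNA sequences and $k\le(\log n)^C$, no deterministic algorithm running in time $n^{O(q^{a-1})}$ distinguishes these two cases for all large $q$:

(Y) $\Phi^*\ge q^{-j}$ and $H^*\le\frac34\bigl(1-\frac15q^{-j/2}\bigr)$;

(N) $\Phi^*\le Cq\,(q^{-h}+q^{a-2j})$.

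**Proof:** Apply Theorem 3 to the key system above.

In the yes case, restrict one satisfying choice of states to each $V_s$. The keys of this selection depend only on the test and the tag. Each test therefore gives at most $q^j$ keys, and Theorem 3 yields (Y).

In the no case, Lemmas 2 and 4 give
$$v\le\frac1t+\frac7\theta\,\alpha\sqrt{\frac rt}+\frac4\theta\,r\alpha^2\le\frac8\theta\Bigl(\frac1t+r\alpha^2\Bigr).$$
Since $1/\theta=O(q)$, Theorem 3 yields (N).

We have $L=\Theta(M/r)$ with $M/r\ge\sqrt M$, while $t$ and $|\Omega|=q^{jm}$ are polynomial in $M$. Thus $n=2^{\Theta(M/r)}$ and $k=M^{O(1)}=(\log n)^{O(1)}$. The construction takes time $2^{O(M/r)}$.

An algorithm as in the statement would then decide the original $N$-clause formula in time $2^{O(M/q)}$, apart from the polynomial time of the PCP reduction. Since $M/q=O(M^{1-1/(2am)})$ and $M\le N(\log N)^{O(1)}$, this contradicts Almost-ETH. □

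## 5 Applications

All algorithms in this section are deterministic.

**Weak binding sites:** Suppose $I^*\ge t^{-\xi}$ and $0\le\beta<\xi<1$. With $r=\lceil t^\beta\rceil$, Theorem 2 finds information content $\Omega(t^{\beta-2\xi})$. An alignment of independent random words has $\mathbb E\Phi=1/t$. We show that the larger of these two levels cannot be exceeded by a polynomial factor in the worst case.

**Theorem 5:** Assume Almost-ETH. Let $0\le\beta<\xi<1$ and $\varepsilon>0$. No algorithm running in time $n^{O(t^\beta)}$ distinguishes, for all large $t$,
$$I^*\ge t^{-\xi}\qquad\text{from}\qquad I^*\le t^\varepsilon\bigl(t^{-1}+t^{\beta-2\xi}\bigr).$$
This holds even for $k\le(\log n)^C$, where $C$ depends on $\beta,\xi,\varepsilon$.

**Proof:** Choose an integer $h\ge\max\{8/\varepsilon,\,4/(\xi-\beta)\}$. Put $a=\lceil\beta h\rceil+1$ and $j=\lfloor\xi h\rfloor-1$. Then $1\le a\le j\le h$ and $t^\beta\le q^{a-1}$, so Theorem 4 applies.

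In case (Y), Theorem 1 gives $I^*\ge\frac34q^{-j}\ge t^{-\xi}$. In case (N), we have $q^{a-2j}\le q^6t^{\beta-2\xi}$. For large $q$ it follows that $I^*\le q^8(t^{-1}+t^{\beta-2\xi})$, and $q^8\le t^\varepsilon$. □

**Corollary:** Assume Almost-ETH, and let $0\le\beta<1$ and $0<\varepsilon<1$.

(a) No algorithm running in time $n^{O(t^\beta)}$ approximates $I^*$ within $O(t^{(1-\beta)/2-\varepsilon})$.

(b) No polynomial-time algorithm always finds information content $\Omega((I^*)^{2-\varepsilon})$.

**Proof:** Apply Theorem 5 with $\xi=(1+\beta)/2$ and with $\varepsilon/4$ in place of $\varepsilon$, taking $\beta=0$ for (b). In its first case, either algorithm would return an alignment with $I=\Omega(t^{-1+\varepsilon/2})$. In its second case, every alignment has $I\le2t^{-1+\varepsilon/4}$. Computing $\Phi$ for the returned alignment would distinguish the cases for large $t$. □

**Consensus words:** The same construction shows that the exponent 2 in the scheme of [8] is optimal. Here the accuracy is part of the input, and we do not allow an arbitrary factor $f(\varepsilon)$ in the running time. The result therefore complements that of [9].

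**Theorem 6:** Assume Almost-ETH and let $0<\delta<2$. No algorithm approximates $H^*$ within $1+\varepsilon$, for every given $0<\varepsilon<1$, in time $n^{O(1/\varepsilon^{2-\delta})}$.

**Proof:** In Theorem 4 take $a\ge6/\delta$, $j=a+2$ and $h=a+4$. Put $x=q^{-j/2}/10$. Case (Y) gives $H^*\le\frac34(1-2x)$. In case (N), $\Phi^*\le2Cq^{-j-1}\le x^2$ for large $q$, so $H^*\ge\frac34(1-x)$ by Theorem 1.

Any rational $\varepsilon\in[x/2,x]$ separates the cases, because $(1+x)(1-2x)<1-x$. The exponent in the running time would be $O(q^{(a+2)(1-\delta/2)})=O(q^{a-1})$, contrary to Theorem 4. □

**Hardness under P ≠ NP:** Theorem 3 also strengthens the APX-hardness result of [7] without any further assumption.

**Theorem 7:** Unless P = NP, no polynomial-time algorithm approximates $I^*$ within a constant factor.

**Proof:** We use the following form of Label Cover [21,22]. An instance is a biregular bipartite graph on $X\cup Y$, with label sets of constant size. Each edge $xy$ carries a map $\pi_{xy}$ from labels of $x$ to labels of $y$, and is satisfied if it maps the chosen label of $x$ to that of $y$. For every $\delta>0$ there is a constant $u$ such that, with all degrees in $X$ equal to $3^u$, it is NP-hard to distinguish fully satisfiable instances from those in which at most a $\delta$ fraction of the edges can be satisfied.

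Make equally many copies of each vertex of $X$, so that the total number $t$ of copies is at least $|Y|/\delta$. Each copy has the label set of its vertex. Index the copies by distinct points of a vector space over $\mathbb F_{3^u}$ of size $O(t)$, and number the edges at each vertex by $\mathbb F_{3^u}$.

A test is an affine function from this space to $\mathbb F_{3^u}$. It chooses an edge $xy$ for each copy, and these choices are uniform and pairwise independent. The key of a label $\sigma$ is $(y,\pi_{xy}(\sigma))$.

A satisfying labeling gives at most $|Y|$ keys per test, so $v\ge1/|Y|$. In the other case, fix a selection attaining $v$. Let $p(y,b)$ be the probability that a random copy and a random test give the key $(y,b)$. Pairwise independence and biregularity yield
$$v\le\frac1t+\sum_{y,b}p(y,b)^2\le\frac1t+\frac1{|Y|}\sum_y\max_bp(y,b).$$
The last sum is the expected fraction of edges satisfied when each $x$ takes the label of a random copy and each $y$ takes its best label. It is at most $\delta$, so $v\le2\delta/|Y|$.

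Keys have logarithmic length, so the construction of Theorem 3 takes polynomial time. By Theorem 1 it produces a gap of $\Omega(1/\delta)$ in $I^*$, and $\delta$ is arbitrary. □

## 6 Discussion

Gathering fragments around a single seed can reduce a weak signal to its square. Under Almost-ETH, no polynomial-time method avoids this loss by a polynomial factor on all inputs. This covers any deterministic combination of spanning trees, reweighted distances and iterated profiles that reports one fragment per sequence. If the hypothesis is assumed for randomized algorithms, the same reductions cover sampling methods. In this sense, the choice in [5] to begin with pairwise distances gives up almost nothing that an efficient method could guarantee. Our upper bound is for SeedAndCollect, and we make no such claim for the particular program of [5].

The lower bounds concern constructed inputs and long sites. Some restriction on length is unavoidable. Profiles lie in $\mathbb R^{3k}$, so trying a net of $2^{O(k)}$ directions for $y$ gives a constant-factor approximation, in polynomial time when $k=O(\log n)$. The square-root barrier appears once $k$ is a sufficiently large power of $\log n$.

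Two questions remain open. One is whether P ≠ NP alone forces the exponent $1/2$. The other is whether the same law holds when a cluster may take several fragments from one sequence, as it may in [5]. Our proof needs each sequence to contribute a single label.
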